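# A Tight Logarithmic Limit on Symmetry-Breaking Convergence in Two-Layered ReLU Networks with Many Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study population gradient flow for the network $g(\mathbf x;W)=\sum_{j=1}^K\sigma(w_j^\top\mathbf x)$ with ReLU nodes, Gaussian input, $l_2$ loss and a teacher of the same size. For an orthonormal teacher, Tian (2017a) proved convergence from a family of teacher-aligned initializations whose symmetry-breaking strength $\delta$ may be arbitrarily small. The teacher scaled by $\delta$ is one such initialization. We determine how far orthonormality can be relaxed. For every sufficiently large fixed $K$, the tolerated deviation is $\Theta(1/\log(1/\delta))$ as $\delta\to0$, with constants depending on $K$. Every teacher within $c/\log(1/\delta)$ of an orthonormal basis is recovered, while some teacher within $C/\log(1/\delta)$ sends the flow to a spurious local minimum with positive definite Hessian. We also give a single teacher that fails for *all* sufficiently small $\delta$. It is obtained by tilting one node of an orthonormal teacher away from the others by an arbitrarily small angle, with $K$ large in terms of that angle. Both results survive initialization noise of norm at most $c\delta$.

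## 1 Introduction

Few results follow the training of a ReLU network with many nodes from near the origin all the way to its limit. One of the first concerns the model

$$g(\mathbf x;W)=\sum_{j=1}^K\sigma(w_j^\top \mathbf x),\qquad \sigma(z)=\max(z,0),\tag{1}$$

trained on Gaussian input to match a teacher $g(\mathbf x;V)$. If the teacher's nodes $v_j$ are orthonormal, gradient flow converges to $V$ from

$$w_j=xv_j+y\sum_{j'\ne j}v_{j'},\qquad 0\le y<x\le1,\tag{2}$$

however small $\delta=x-y$ is [Tian (2017a), Thm. 4.1]. For $y=0$ the student is a shrunken copy of the teacher, so each node already points in exactly the right direction.

In that proof, orthonormality reduces the dynamics to two dimensions. Since $V$ is a nondegenerate minimum, one might expect the conclusion to hold for all nearby teachers. We show that it does not when $K$ is large.

**(1)** Tilt one teacher node away from the mean of the others by a small angle $\psi$, and let $K\ge K_0(\psi)$. For all sufficiently small $\delta$, the corresponding student node ends up near the *negative* of its teacher node, at a spurious local minimum. The opposite tilt gives recovery (Thm. 3.1).

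**(2)** For fixed large $K$ and $\delta\to0$, the largest ball of teachers around an orthonormal basis on which convergence holds has radius $\Theta(1/\log(1/\delta))$ (Thm. 4.1). Hence Tian's theorem extends to no neighborhood of the orthonormal teachers. On the other hand, a perturbation of small size $\varepsilon$ can do harm only when $\delta\le e^{-c/\varepsilon}$.

Previous works establish that this model has spurious minima. [Safran & Shamir (2018)] certify them by computer for $6\le K\le20$. [Arjevani & Field (2020)] analyze families of them for large $K$, including their Hessian spectra. [Huang et al. (2026)] organize such minima by the number of anti-aligned nodes, describe how the aligned nodes compensate, and reach them numerically. Our contribution is to prove that the flow reaches such minima from teacher-aligned starts, and to find the perturbation size at which this begins.

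On the positive side, [Zhong et al. (2017); Li & Yuan (2017)] allow non-orthonormal teachers but start close to them. [Li et al. (2026)] prove convergence from typical small initializations for two unit teacher nodes at an angle of at most $\pi/2$. [Sandbrink et al. (2026)] study how teacher geometry affects success rates. Provable failures of training are known in other settings, such as overlapping convolutions [Brutzkus & Globerson (2017)] and particular finite datasets [Boursier & Flammarion (2024)]. We know of no earlier counterexample, or matching bounds, for the initialization (2) with nearly orthonormal teachers.

Several ideas in the proofs come from elsewhere. Collapse of the nodes followed by specialization appears in [Saad & Solla (1996); Maennel et al. (2018); Li et al. (2026)]. Our matrix $S$ is, up to sign and scale, the splitting matrix of [Fukumizu & Amari (2000); Liu et al. (2019)]. Limiting trajectories that leave a saddle along a top eigenvector are used by [Li et al. (2021)]. We split the loss by Hermite degree as in [Ge et al. (2018)], and separate time scales in the spirit of [Fenichel (1979); Berthier et al. (2025)].

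Sec. 2 develops the tools. Sec. 3 treats one tilted node and Sec. 4 treats general perturbations. All proofs are in Sec. 6.

## 2 Preliminary

### 2.1 Notation

The input is $\mathbf x\sim N(0,I_K)$. The $K\times K$ matrices $W,V$ have rows $w_j,v_j$. We write $\|\cdot\|$ for the Frobenius norm, $\hat w=w/|w|$ and $P_w=I-\hat w\hat w^\top$. By rotation invariance, an orthonormal teacher can be taken to be $V=I$. The loss is $E(W)=\pi\,\mathbb E[(g(\mathbf x;W)-g(\mathbf x;V))^2]$, where the factor $\pi$ only rescales time. We follow $\dot W=-\nabla E$ from

$$W(0)=\delta V+y\mathbf 1\mathbf 1^\top V+N,\qquad \delta>0,\quad 0\le y\le1.\tag{3}$$

This covers (2) with added noise $N$. A *spurious minimum* means a critical point with $E>0$ whose Hessian on the whole space $\mathbb R^{K\times K}$ is positive definite.

### 2.2 Properties of ReLU

Let $\kappa(c)=\sqrt{1-c^2}+(\pi/2+\arcsin c)c$, so that $2\pi\,\mathbb E[\sigma(w^\top\mathbf x)\sigma(v^\top\mathbf x)]=|w||v|\kappa(\hat w\cdot\hat v)$. By [Tian (2017a), Lemma 3.1],

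$$\dot w_i=\sum_j\big[F(w_i,v_j)-F(w_i,w_j)\big],\qquad F(w,v)=(\pi-\theta)v+|v|\sin\theta\,\hat w,\tag{4}$$

where $\theta=\angle(w,v)$. With $p=P_wv$, differentiation gives

$$D_wF(w,v)=\big(|p|P_w+pp^\top/|p|\big)/|w|.\tag{5}$$

For $w,v\neq0$, the map $F$ is $C^1$ with locally Lipschitz derivative. Indeed, near $\theta=0$,

$$F-\pi v=|v|\big[(\sin\theta-\theta)\hat w+\theta z\big],\qquad z=\hat w-\hat v,$$

which is a combination of $|z|^3$ and $|z|z$ with smooth coefficients. The identity $F(w,v)-F(w,-v)=\pi v$ handles $\theta=\pi$.

Removing the constant and linear terms of $\kappa$ leaves the even function $\kappa_2(c)=\sqrt{1-c^2}+c\arcsin c-1$. Accordingly,

$$E=\tfrac12\Big(\sum_j|w_j|-\sum_j|v_j|\Big)^2+\tfrac\pi4\Big|\sum_jw_j-\sum_jv_j\Big|^2+Q.\tag{6}$$

Here $Q$ is the loss of the kernel $|w||v|\kappa_2(\hat w\cdot\hat v)$. Its negative gradient is (4) with $F$ replaced by

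$$G(w,v)=F(w,v)-\tfrac\pi2v-|v|\hat w.$$

The function $Q$ does not change when a node changes sign. When $K$ is large, the other nodes can cheaply repair the first two terms of (6), so a reversed node can be stable.

For a signed permutation matrix $\Xi$, define the *trap* $\mathcal T(\Xi)$ as the open set of pairs $(W,V)$ with

$$\|W-\Xi\|<\varepsilon_0,\qquad\|V-I\|<\varepsilon_0,\qquad E(W)<\varepsilon_0^2 .$$

**Lemma 2.1** *There is an absolute constant $\varepsilon_0\in(0,1/100]$ such that the flow from any point of $\mathcal T(\Xi)$ converges to a point within $7\varepsilon_0$ of $\Xi$. The limit is $V$ if $\Xi=I$, and is a spurious minimum if $\Xi$ has a negative entry.*

### 2.3 The symmetric saddle

We single out $k\le2$ *special* nodes and call the remaining $n=K-k$ nodes the *bulk*. Put $f=n^{-1/2}\sum_{j>k}e_j$. A *reference teacher* is either $I$ or, with $k=1$ and fixed $0<|\psi|\le\varepsilon_0/2$, the teacher

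$$V_\psi:\qquad v_1=\cos\psi\,e_1-\sin\psi\,f,\qquad v_j=e_j\quad(j\ge2).\tag{7}$$

All indices are called *exchangeable* for $I$, and the indices $j\geq2$ are exchangeable for $V_\psi$. Let $\Pi$ be the orthogonal projector onto the span of the $e_i-e_j$ with $i,j$ exchangeable. Set $v_+=\sum_jv_j$ and $h(w)=\sum_j|w||v_j|\kappa(\hat w\cdot\hat v_j)$.

**Lemma 2.2** *Let $K$ be large and $\|V-I\|\le1/10$. On the unit sphere, $h$ has a nondegenerate local maximum $u_*=\hat v_++O(K^{-1/2})$ that depends smoothly on $V$. Under gradient ascent on the sphere it attracts all $u$ with $u\cdot\hat v_+\ge-1/2$, including every $\hat v_j$. The top eigenvalue $\lambda$ of*

$$S=\nabla^2h(u_*)=\sum_j\big(|p_j|P_{u_*}+p_jp_j^\top/|p_j|\big),\qquad p_j=P_{u_*}v_j,\tag{8}$$

*satisfies $0<\lambda<h_*:=h(u_*)$. For a reference teacher, $\lambda/K$ and $h_*/K$ tend to $1$ as $K\to\infty$, and for large $K$ the top eigenspace of $S$ is the range of $\Pi$.*

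The *symmetric saddle* $W_*$ has all rows equal to $r_*u_*$, where $r_*=h_*/(\pi K)$. The Jacobian of (4) there is $Z\mapsto ZS/r_*-\pi\mathbf 1\mathbf 1^\top Z$, with top eigenvalue $\mu=\lambda/r_*$.

For a reference teacher, call $A\neq0$ *admissible* if $\mathbf 1^\top A=0$ and $A\Pi=A$. By Lemma 6.1 below there is a unique solution with

$$\Gamma_A(t)=W_*+e^{\mu t}A+O(e^{2\mu t})\qquad(t\to-\infty),$$

and it depends continuously on $A$. Multiplying $A$ by a positive number only shifts time. The next lemma identifies which of these orbits the flow selects.

**Lemma 2.3** *Fix a reference teacher $V$, with $K$ large enough for Lemma 2.2. Consider a sequence of flows started from (3) with $V_\ell\to V$, $\delta_\ell\to0$, $y_\ell\in[0,1]$ and $\|N_\ell\|=o(\delta_\ell)$. Let $S_\ell,\lambda_\ell$ belong to $V_\ell$, and suppose that*

$$\Pi\exp\big(T_\ell(S_\ell-\lambda_\ell I)\big)\to A,\qquad T_\ell=\lambda_\ell^{-1}\log(1/\delta_\ell).\tag{9}$$

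*Then $A$ is admissible. If $\Gamma_A$ enters $\mathcal T(\Xi)$, then so does the $\ell$-th flow for all large $\ell$.*

### 2.4 Dynamics with many nodes

For large $n$, the bulk specializes in a short time and carries the special nodes along. Afterwards it cancels the first two terms of (6), and the special nodes follow the *slow flow* in $\mathbb R^k\oplus\mathbb Rf$:

$$\dot w_i=\sum_{j\le k}\big[G(w_i,v_j)-G(w_i,w_j)\big],\qquad i\le k.\tag{10}$$

**Lemma 2.4** *There is a map $\Psi$, defined at $0$ and near the unit sphere of $\mathbb R^k$, with the following properties.*

*(a) $\Psi(0)=\nu f$ with $\nu>0$.*

*(b) For unit $d$ and $L$ near $1$, $\Psi(Ld)=\alpha(L)d+\tilde\alpha(L)f$. Both coefficients are differentiable at $1$, with $\alpha(1)=1$, $\tilde\alpha(1)=0$ and $\alpha'(1)>0$.*

*(c) Take a reference teacher and let $n\to\infty$. Let $A_n$ be admissible and invariant under simultaneous permutations of the bulk rows and columns. Let its rows be $d_i+o(1)$ for $i\le k$ and $e_j+o(1)$ for $j>k$, with each $d_i$ in the domain of $\Psi$. Suppose (10), started at $w_i=\Psi(d_i)$, converges to a signed permutation of $(v_1,\dots,v_k)$. Then $\Gamma_{A_n}$ enters $\mathcal T(\Xi)$ for all large $n$, where $\Xi$ is that signed permutation extended by the identity on the bulk. For $k=0$ the conclusion holds with $\Xi=I$.*

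## 3 Single Tilted Node Case

The teacher $V_\psi$ has unit nodes. Its only nonzero inner products between distinct nodes are $v_1\cdot v_j=-\sin\psi/\sqrt{K-1}$.

**Theorem 3.1** *Let $0<|\psi|\le\varepsilon_0/2$ and $K\ge K_0(\psi)$. There is $c=c(K,\psi)>0$ such that the following holds for the teacher $V_\psi$ and every initialization (3) with $\delta\le c$ and $\|N\|\le c\delta$.*

*(1) **Tilt away from the bulk.** If $\psi>0$, the flow converges to a spurious minimum with $|w_1+v_1|\le1/10$.*

*(2) **Tilt toward the bulk.** If $\psi<0$, the flow converges to $V_\psi$.*

The mechanism is as follows. All nodes first collapse onto the symmetric saddle. The tilt slightly lowers the splitting rate of node 1, so for small $\delta$ the bulk leaves while node 1 still points along $f$. Node 1 then feels only the even kernel $\kappa_2$, and moves to whichever of $\pm v_1$ is closer to $f$. For $\psi>0$ this is $-v_1$.

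## 4 General Perturbation Case

In Thm. 3.1, a smaller tilt may require a larger $K$. We now fix $K$ and let the perturbation tend to zero.

**Theorem 4.1** *For every sufficiently large $K$ there are $c,C>0$, depending on $K$, such that the following holds for all $0<\delta\le c$.*

*(1) **Recovery.** For every teacher with $\|V-I\|\le c/\log(1/\delta)$, the flow from every initialization (3) with $\|N\|\le c\delta$ converges to $V$.*

*(2) **Failure.** There is a teacher with $\|V-I\|\le C/\log(1/\delta)$ for which the flow from every initialization (3) with $\|N\|\le c\delta$ converges to a spurious minimum. At the limit, $|w_1+v_2|$ and $|w_2+v_1|$ are at most $1/10$.*

The logarithm comes from (9). For $V=I$, the top eigenvalue of $S$ has multiplicity $K-1$. A perturbation of size $\varepsilon$ separates these eigenvalues, and the gaps act for a time of order $\log(1/\delta)$. If $\varepsilon\log(1/\delta)$ is small, the escape direction stays close to $\Pi$. If it is of constant order, the direction can be prescribed.

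**Lemma 4.2** *Let $K$ be large, and let $A$ be symmetric, with $A\mathbf 1=0$, and positive definite on $\mathbf 1^\perp$. There are teachers $V(\delta)=I+O(1/\log(1/\delta))$ for which the limit (9) is a positive multiple of $A$.*

It remains to find a positive semidefinite direction that leads to a spurious minimum. We use a rank-one block on two special nodes.

**Lemma 4.3** *Let $k=2$ and $(v_1,v_2)=(e_1,e_2)$. For $\phi=\pi/4+\eta$, let $d_1,d_2$ be the rows of*

$$A^{\rm sp}=\frac{1}{\cos\phi}\begin{bmatrix}-\cos\phi\\ \sin\phi\end{bmatrix}\begin{bmatrix}-\cos\phi&\sin\phi\end{bmatrix}.$$

*For all small $\eta>0$, the flow (10) from $(\Psi(d_1),\Psi(d_2))$ converges to $(-e_2,-e_1)$.*

Up to signs, the two nodes start in almost the same direction, slightly closer to $e_2$ than to $e_1$. Node 1 is shorter, so it turns faster and takes $e_2$.

## 5 Conclusion and Future Work

For large fixed $K$, symmetry-breaking convergence tolerates teacher perturbations of order exactly $1/\log(1/\delta)$. Beyond this order, even a student that is an exact multiple of its teacher can converge to a spurious minimum.

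Our arguments use compactness. They give neither explicit values of $K_0$ nor the dependence of $c$ and $C$ on $K$. They concern population gradient flow, and they do not settle the noise conjecture of [Tian (2017a)]. Small $K$ and typical, rather than worst-case, perturbations are left open.

## 6 Appendix

### 6.1 Traps

**Proof of Lemma 2.1.** All constants here are absolute. We first show that if $\|W-I\|,\|V-I\|\le\varepsilon$, then

$$\nabla^2Q[Z,Z]=\tfrac\pi2\|Z\|^2-\sum_iZ_{ii}^2+\sum_{i\ne j}Z_{ij}Z_{ji}+O(\varepsilon)\|Z\|^2.\tag{11}$$

Put $c_{ij}=\hat w_i\cdot\hat w_j$, so that $\sum_{i\ne j}c_{ij}^2=O(\varepsilon^2)$. The off-diagonal blocks of the Hessian are $D_vG(w_i,w_j)=\hat w_j\hat w_i^\top+O(|c_{ij}|)$. By Cauchy–Schwarz they give the third term of (11), up to the stated error.

The $i$-th diagonal block is

$$(\tfrac\pi2-1)I-D_wG(w_i,v_i)+\sum_{j\ne i}\big[D_wG(w_i,w_j)-D_wG(w_i,v_j)\big].$$

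By (5), $-D_wG(w_i,v_i)=I-e_ie_i^\top+O(\varepsilon)$. For nearly orthogonal arguments,

$$D_wG(w,v)=\frac{P_wvv^\top P_w}{|v||w|}+O\big((\hat w\cdot\hat v)^2\big).$$

Both $\sum_{j\ne i}w_jw_j^\top/|w_j|$ and its teacher analogue equal $I-e_ie_i^\top+O(\varepsilon)$ in operator norm. So the sum over $j\neq i$ is $O(\varepsilon)$, which proves (11).

The main part of (11) has spectrum in $[\pi/2-1,\pi/2+1]$, and $Q$ is invariant under signed permutations of the rows. Hence for a small absolute $\varepsilon$,

$$\tfrac12I\preceq\nabla^2Q\preceq3I\qquad\text{when }\|W-\Xi\|,\|V-I\|\le\varepsilon.\tag{12}$$

Let $M=\sum|w_j|-\sum|v_j|$ and $M_0=\langle W,\Xi\rangle-\sum|v_j|$. In this ball, $M_0\le M\le M_0+\varepsilon^2$. The Hessian of $M^2/2$ is at least $2\min(M,0)I$, and the second term of (6) is convex. Thus $\nabla^2E\succeq I/4$ on the convex set

$$\mathcal C=\{\|W-\Xi\|\le\varepsilon,\ M_0\ge-1/8\}.$$

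Take $\varepsilon_0=\varepsilon/8$. While the flow is in the ball, $M^2/2\le E<\varepsilon_0^2$ by Jensen's inequality, so $M_0>-1/16$. Strong convexity at the midpoint of $W(0)$ and $W(t)$ gives

$$0\le\varepsilon_0^2-\|W(t)-W(0)\|^2/32.$$

So the flow stays within $7\varepsilon_0$ of $\Xi$, in a compact subset of the interior of $\mathcal C$. It converges to the unique critical point there. If $\Xi=I$, this point is $V$.

Finally, $E=0$ forces the student and teacher to have the same $K$ kink hyperplanes and the same gradient jumps. Then $W$ is a signed row permutation of $V$. Equality of the odd parts gives $\sum w_j=\sum v_j$, so all signs are positive by linear independence. No such $W$ is near a matrix $\Xi$ with a negative entry. ∎

### 6.2 Passage near the symmetric saddle

**Proof of Lemma 2.2.** On the sphere,

$$h(u)=\sum_j|v_j|+\tfrac\pi2v_+\cdot u+\sum_j|v_j|\kappa_2(u\cdot\hat v_j).$$

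The last sum has gradient and Hessian $O(1)$, uniformly in $K$. This follows from (4) and (5), because $V$ has bounded operator norm, $\sum_j(u\cdot\hat v_j)^2=O(1)$, and only $O(1)$ indices have $|u\cdot\hat v_j|>1/2$.

The spherical gradient of $h$ is therefore $\frac\pi2P_uv_++O(1)$, and its spherical Hessian is $-\frac\pi2(v_+\cdot u)P_u+O(1)$. Since $|v_+|\ge0.9\sqrt K$, ascent from $u\cdot\hat v_+\ge-1/2$ enters an invariant cap of radius $O(K^{-1/2})$ about $\hat v_+$. On this cap $h$ is strongly concave, which gives $u_*$.

We have $|\hat v_+-\mathbf 1/\sqrt K|\le0.2$, so $|\hat v_j\cdot\hat v_+|\le0.4$ for large $K$. In particular $h$ is smooth near $u_*$, and the implicit function theorem applies. The spherical Hessian at $u_*$ is $S-h_*P_{u_*}$, so $\lambda<h_*$. For unit teacher nodes, the same estimates give $h_*=K+O(\sqrt K)$ and $\lambda=K+O(1)$.

For $V=I$, formula (8) is a multiple of $\Pi$. For $V_\psi$, symmetry puts $u_*$ in $\operatorname{span}(e_1,f)$, and $u_*\to f$ as $K\to\infty$. Let $u^\perp$ be a unit vector of this plane orthogonal to $u_*$. After subtracting the common term $\sum_j|p_j|$, the eigenvalue of $S$ is $1/|p_2|\ge1$ on the range of $\Pi$. On $u^\perp$ it is

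$$|p_1|+(u^\perp\cdot f)^2/|p_2|\longrightarrow\cos\psi<1.\qquad∎$$

**Lemma 6.1** *Let $\Phi(z_*)=0$ and $\|D\Phi(z)-J\|\le C|z-z_*|$ near $z_*$. Suppose $Ja=\mu a$ with $\mu>0$, and no eigenvalue of $J$ has real part above $\mu$. Then $\dot z=\Phi(z)$ has exactly one solution with $z=z_*+e^{\mu t}a+O(e^{2\mu t})$ as $t\to-\infty$. It is $C^1$ in $a$. It is also continuous under joint convergence of $(z_*,\mu,a)$ and $C^1$ convergence of $\Phi$ with a uniform constant $C$.*

**Proof.** Let $R(z)=\Phi(z_*+z)-Jz$. We have $\|e^{Jt}\|\le C'e^{3\mu t/2}$ for $t\ge0$, locally uniformly in the data. The required solutions correspond to fixed points $\zeta=O(e^{2\mu t})$ of

$$\zeta(t)=\int_{-\infty}^te^{J(t-t')}R\big(e^{\mu t'}a+\zeta(t')\big)\,dt'.$$

Use the norm $\sup_{t\le-T}e^{-2\mu t}|\zeta(t)|$. On any sufficiently large ball this map is a uniform contraction once $T$ is large. Ordinary dependence on initial data extends the conclusions to later times. ∎

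**Proof of Lemma 2.3.** Constants may depend on $K$ and $V$. We have $\mathbf 1^\top A=0$ because $\mathbf 1^\top\Pi=0$, and $A\Pi=A$ because $T_\ell\to\infty$. A top unit eigenvector of $S_\ell$ is within $o(1)$ of the range of $\Pi$, so $A\ne0$.

Traps are open. It therefore suffices to show that every subsequence has a further subsequence along which points of the flows converge to a point of $\Gamma_A$. We omit the index $\ell$ where possible.

*Step 1: coordinates.* Write the mean row as $ru$ with $|u|=1$. Put

$$D=W-r\mathbf 1u^\top,\qquad X=D/r,\qquad\omega=\|X\|+|u-u_*|.$$

Let a prime denote $d/d\tau$, where $d\tau=dt/r$. By homogeneity, the equations for $(r,W/r)$ are locally Lipschitz up to and including $r=0$, as long as no row of $W/r$ vanishes. For bounded $r$ and small $\omega$,

$$u'=P_u\nabla h(u)+O(\|X\|^2),\qquad r'/r=h(u)-\pi Kr+O(\|X\|^2),\tag{13}$$

$$(w_i-w_j)'=(S+O(\omega))(w_i-w_j).\tag{14}$$

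For (13), use $F(w,v)=\pi v+O(|v|\theta^2)$ and $\mathbf 1^\top D=0$. For (14), integrate the Jacobian of $w\mapsto\nabla h(w)-\sum_lF(w,w_l)$ along the segment from $w_j$ to $w_i$, using (5).

*Step 2: collapse.* Pass to a subsequence on which $y$ and $\delta/(\delta+y)$ converge. Note that $r(0)\asymp\delta+y$. The solutions $(r,W/r)$ converge on bounded $\tau$-intervals, and there are two cases.

- If $\delta/(\delta+y)$ has a positive limit, the limiting solution has $r\equiv0$. It is the normalization of the decoupled flow $\dot w_i=\nabla h(w_i)$, started at nonnegative combinations of $v_i$ and $v_+$. Since $h>0$ on the sphere, the norms grow linearly, and Lemma 2.2 gives $w_i/t\to h_*u_*$.
- Otherwise the limiting solution has $X\equiv0$ and bounded $r$, and $u$ follows gradient ascent from $\hat v_+$.

In both cases $\omega\to0$ along the limiting solution. The decay is exponential, by (13), (14) and $\lambda<h_*$.

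The matrix $Y=e^{-\lambda\tau}D/\delta$ also converges on bounded intervals, to some $Y_\infty(\tau)$. In the first case this holds because $r/\delta$ and $X$ converge. In the second it holds because $D'=D\nabla^2h(u)+o(\|D\|)$.

The limit $Y_\infty$ has the permutation symmetry of the reference teacher. Two exchangeable rows therefore differ by $\gamma(\tau)(e_i-e_j)$, where $\gamma(0)=1$. By uniqueness of solutions, $\gamma(\tau)$ never vanishes. Now $\omega$ is integrable and $S\preceq\lambda I$. So (14) shows that $\gamma(\tau)\to\gamma>0$, and that $Y_\infty(\tau)$ tends to a matrix with rows in the top eigenspace. By symmetry this matrix is $\gamma\Pi$.

We can thus choose $\tau_0=\tau_0(\ell)\to\infty$ so slowly that

$$\omega(\tau_0)\to0,\qquad Y(\tau_0)=\gamma\Pi e^{\tau_0(S_\ell-\lambda_\ell I)}+o(1).$$

*Step 3: the accumulated error.* Fix a small $\eta>0$, and let $\tau_1$ be the first time after $\tau_0$ at which $\|X\|=\eta$. Until then, (13) keeps $r$ bounded and $|u-u_*|\le C\eta^2+o(1)$.

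Assume provisionally that $\gamma/2\le\|Y\|\le2\gamma\sqrt K$. Then $\|X\|\asymp\chi:=\delta e^{\lambda\tau}/r$, and

$$(\log\chi)'=\pi Kr-(h_*-\lambda)+O(\eta).$$

There are three regimes for $r$:

- While $\pi Kr\le(h_*-\lambda)/2$, the quantity $\chi$ decreases at a fixed exponential rate.
- While $\pi Kr\ge h_*-\lambda/2$, it increases at a fixed exponential rate. This regime is forward invariant by (13).
- The interval in between is crossed upward in bounded time.

Together with the contraction of $u$ in (13), this gives $\int_{\tau_0}^\tau\omega\le C\|X(\tau)\|+o(1)$. Duhamel's formula for (14) then yields

$$Y(\tau)=\gamma\Pi e^{\tau(S_\ell-\lambda_\ell I)}+O(\|X(\tau)\|)+o(1).\tag{15}$$

The main term has norm between $\gamma-o(1)$ and $\gamma\sqrt K$. For small $\eta$ the provisional bounds therefore persist up to $\tau_1$.

*Step 4: the exit.* We have $\chi=e^{\lambda(\tau-T_\ell)}/r$, so $\tau_1$ is finite. Let $\tau_2\ge\tau_0$ be the first time at which $\pi Kr\ge h_*-\lambda/2$. Up to $\tau_2$ we have $\chi\le C\chi(\tau_0)=o(1)$. Hence $\tau_2<\tau_1$ and $\tau_2-T_\ell\to-\infty$. Afterwards $r\asymp1$, so $\tau_1=T_\ell+O(1)$.

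Shift $\tau$ by $T_\ell$ and pass to a subsequential limit. We obtain a solution for the teacher $V$ on a half-line $(-\infty,\tau_3]$, with $r\asymp1$ and $u$ near $u_*$. By (9) and (15),

$$D=\gamma e^{\lambda\tau}A+O(e^{2\lambda\tau}).$$

The equations (13) contract toward $(u_*,r_*)$ with forcing $O(e^{2\lambda\tau})$. Thus $ru=r_*u_*+O(e^{2\lambda\tau})$ and $t=r_*\tau+\text{const}+O(e^{2\lambda\tau})$. By Lemma 6.1, this solution is a time shift of $\Gamma_A$. ∎

### 6.3 Many nodes

**Proof of Lemma 2.4.** *The reduced system.* Identify $\mathcal H=\mathbb R^k\oplus\mathbb Rf$ with $\mathbb R^{k+1}$ for all $n$. For $j>k$, let $\xi_j$ be the unit vector along $e_j-f/\sqrt n$. These vectors are orthogonal to $\mathcal H$, sum to zero, and have mutual inner products $-1/(n-1)$.

A bulk-symmetric configuration has $w_i\in\mathcal H$ for $i\le k$, and

$$w_j=\rho\xi_j+m\quad(j>k),\qquad m\in\mathcal H.$$

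The teacher has $(\rho,m)=(\sqrt{1-1/n},\,f/\sqrt n)$.

Use the fast time $s=nt$, now denoted by a prime. The vector field for $(\rho,m,w_1,\dots,w_k)$ is a fixed finite sum of projected values of $F$. The coefficients are $1$, $(n-1)/n$ or $1/n$, and the arguments involve only $\mathcal H$ and two of the $\xi_j$. By Sec. 2.2, the field converges in $C^1$, with uniformly Lipschitz derivatives, on compact sets where no node vanishes.

In the limit, put $r=(\rho^2+|m|^2)^{1/2}$. Each special node, and the bulk representative $\rho\xi+m$, obeys

$$w'=B(w):=\big(1-r\sqrt{1-c^2}\big)\hat w-\kappa'(c)\,m,\qquad c=\hat w\cdot m/r.\tag{16}$$

By Lemma 2.2, $r_*u_*\to f/\pi$ and $\mu/n\to\pi$. By Lemma 6.1, $\Gamma_{A_n}$ converges at each fixed $s$ to the solution of (16) that leaves the saddle with

$$\rho\sim e^{\pi s},\qquad w_i=f/\pi+e^{\pi s}d_i+O(e^{2\pi s}),$$

provided that no node of this solution vanishes.

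By rotational symmetry, $m$ stays parallel to $f$. Writing $\rho=r\sin\theta$ and $m=r\cos\theta\,f$, we get

$$r'=1-r\kappa(\cos^2\theta),\qquad\theta'=\kappa'(\cos^2\theta)\sin\theta\cos\theta.\tag{17}$$

So $\theta$ increases from $0$ to $\pi/2$. Also $r''\ge-\kappa(\cos^2\theta)r'$ and $r'(-\infty)=0$, which gives $r'\ge0$. As $s\to\infty$, $(\rho,m)\to(1,0)$ exponentially. Hence $B$ and $D_wB$ decay exponentially away from $w=0$. We define $\Psi(d_i)=\lim_{s\to\infty}w_i(s)$.

*Part (a).* For $d=0$ we have $w=\nu(s)f$, with $\nu'=1-r\kappa(\cos\theta)$ as long as $\nu>0$. Convexity of $\kappa$ and (17) give

$$\frac{d(r-\nu)}{d\theta}\le r\tan\frac\theta2\cdot\frac{\pi-\theta}{\pi-\vartheta},\qquad\vartheta=\arccos(\cos^2\theta).$$

We have $\vartheta\le\pi/2$ and $d\vartheta/d\theta=2\cos\theta/\sqrt{1+\cos^2\theta}\le\sqrt2$. So $\vartheta-\theta\le0.3\,\vartheta$, and the last fraction is at most $1.3$. Since $r$ is nondecreasing and $\int_0^{\pi/2}\tan(\theta/2)\,d\theta=\log2$,

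$$\nu\ge(1-1.3\log2)\,r\ge0.09\,r.$$

Thus the node never vanishes, and its limit is a positive multiple of $f$.

*Part (b).* For unit $d$ the solution is $w=\rho d+m$, so $\Psi(d)=d$. For $L$ near $1$, the solution with direction $Ld$ stays in $\operatorname{span}(d,f)$ and away from zero. Its limit is differentiable in $L$, by Lemma 6.1 and the decay of $D_wB$.

Write its derivative at $L=1$ as $z_1\hat w+z_2(\cos\theta\,d-\sin\theta\,f)$. By (5),

$$z_1'=\theta'z_2,\qquad z_2'=-\theta'z_1+\Lambda z_2,\qquad\Lambda=\frac1r-\sin\vartheta-\frac{\cos^2\theta\sin^2\theta}{\sin\vartheta}.$$

Since $\sin^2\theta\le\sin\vartheta$ and $\kappa(\cos^2\theta)\ge\sin\vartheta+\cos^2\theta$, we have $\Lambda\ge r'/r\ge0$.

Write $(z_1,z_2)=|z|(\sin\chi,\cos\chi)$. Then $\chi(-\infty)=0$ and $\chi'=\theta'-\Lambda\sin\chi\cos\chi$. The right side is positive for small $\chi\le0$, and is at most $\theta'$ on $[0,\pi/2]$. Hence $0\le\chi\le\theta<\pi/2$. So $z_2>0$, $z_1$ increases, and $\alpha'(1)=z_1(\infty)>0$.

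*Part (c).* Fix a large time $T$. All constants below refer to a compact neighborhood of the slow trajectory on $[0,T]$ in which no node vanishes. Let $\beta=(\beta_\rho,\beta_m)$ be the deviation of $(\rho,m)$ from its teacher value. Choose a large fast time $s_0$ and reset $t=0$ there. By taking $s_0$ and then $n$ large, we make $|\beta(0)|$ and $|w_i(0)-\Psi(d_i)|$ as small as we wish. Set

$$M_1=n\beta_\rho+\sum_{j\le k}(|w_j|-|v_j|),\qquad M_2=n\beta_m+\sum_{j\le k}(w_j-v_j).$$

The terms of (4) with $j>k$ vanish exactly at $\beta=0$. By $C^1$ convergence to (16), their sum at a node $w$ is

$$-n\big(\beta_\rho\hat w+\tfrac\pi2\beta_m\big)+O\big(n|\beta|(|\beta|+o(1))\big).$$

Moreover $F(\xi,v)=\frac\pi2v+|v|\xi$ for $v\in\mathcal H$. Therefore

$$\begin{aligned}\dot\beta_\rho&=-M_1+\mathrm{err},\qquad\dot\beta_m=-\tfrac\pi2M_2+\mathrm{err},\\ \dot w_i&=\sum_{j\le k}\big[G(w_i,v_j)-G(w_i,w_j)\big]-M_1\hat w_i-\tfrac\pi2M_2+\mathrm{err},\end{aligned}\tag{18}$$

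where $\mathrm{err}=O\big((|\beta|+o(1))(1+n|\beta|)\big)$.

The first line gives $|\beta(t)|\le|\beta(0)|e^{-nt/2}+C/n$. Hence $\int_0^T|\mathrm{err}|\le C|\beta(0)|+o(1)$. The corrected nodes $w_i-\beta_\rho\hat w_i-\beta_m$ satisfy (10) up to an error of the same form. By Grönwall's inequality, the special nodes stay in the chosen neighborhood and track the slow flow on $[0,T]$ as closely as we wish.

On $[T/2,T]$, both $n|\beta|$ and $\dot w_i$ are bounded. There (18) gives $\dot M_1=-nM_1+o(n)$ and $\dot M_2=-\frac\pi2nM_2+o(n)$. So $M_1(T)$ and $M_2(T)$ tend to $0$. Since also $n(r-1)=n\beta_\rho+o(1)$, the first two terms of (6) tend to $0$ at time $T$.

The bulk contributes $n|\beta(T)|^2=o(1)$ to $\|W(T)-\Xi V\|^2$. This distance can thus be made arbitrarily small by choosing $T$, then $s_0$, then $n$. Both $Q$ and $\nabla Q$ vanish at $\Xi V$, so (12) gives $Q\le\frac32\|W(T)-\Xi V\|^2$. Finally $\|\Xi V-\Xi\|\le\varepsilon_0/2$, and hence $(W(T),V)\in\mathcal T(\Xi)$. ∎

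### 6.4 Single tilted node case

**Proof of Theorem 3.1.** Apply Lemma 2.4 with $k=1$ and $A_n=\Pi$, so that $d_1=0$. The slow flow starts at $\nu f$. Let $v=-v_1$ if $\psi>0$ and $v=v_1$ if $\psi<0$. The angle $\chi=\angle(w_1,v)$ starts at $\pi/2-|\psi|$. Since $G(w,v_1)=G(w,-v_1)$,

$$\dot\chi=-\frac{(\pi/2-\chi)\sin\chi}{|w_1|},\qquad\frac{d|w_1|}{dt}=\kappa_2(\cos\chi)-\big(\tfrac\pi2-1\big)|w_1|.$$

So $\chi$ decreases, $|w_1|$ stays bounded above and away from zero, and $w_1\to v$. For large $K$, the orbit $\Gamma_\Pi$ therefore enters $\mathcal T(\Xi)$ with $\Xi=\operatorname{diag}(-\operatorname{sign}\psi,1,\dots,1)$.

Fix such a $K$. If no $c$ worked, Lemma 2.1 would give a sequence of flows avoiding this trap, with $\delta_\ell\to0$ and $\|N_\ell\|=o(\delta_\ell)$. For the constant sequence $V_\ell=V_\psi$, the limit (9) is $\Pi$. This contradicts Lemma 2.3. ∎

### 6.5 General perturbation case

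**Proof of Lemma 4.2.** Let $u_*=\mathbf 1/\sqrt K$ and $s_0=\sqrt{1-1/K}$. For a symmetric matrix $B$ with $B\mathbf 1=0$, define

$$p_j=(I+\varepsilon B)\Pi e_j,\qquad v_j=p_j+|p_j|\,u_*/\sqrt{K-1}.$$

This teacher is $I+O(\varepsilon)$. All $v_j$ make the same angle with $u_*$, and $\sum_jp_j=0$. So $u_*$ remains the critical point of Lemma 2.2.

Since $|p_j|=s_0+\varepsilon B_{jj}/s_0+O(\varepsilon^2)$, formula (8) becomes

$$S=a(\varepsilon)\Pi+\varepsilon\mathcal L(B)+O(\varepsilon^2),\qquad\mathcal L(B)=s_0^{-1}\big(2B-s_0^{-2}\,\Pi\operatorname{diag}(B)\Pi\big),$$

with $a(\varepsilon)$ a scalar. For $K\ge3$ we have $s_0^{-2}<2$. So $\mathcal L$ is injective, and hence bijective, on symmetric matrices that annihilate $\mathbf 1$.

Choose $B$ with $\mathcal L(B)=\log A$ on $\mathbf 1^\perp$. Take $\varepsilon=\lambda/\log(1/\delta)$, where $\lambda$ belongs to $V=I$. Then $T_\ell\varepsilon\to1$, and the limit (9) is $A$ divided by its top eigenvalue. ∎

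**Proof of Lemma 4.3.** The flow (10) commutes with negating node 1 and with reflecting the first coordinate. Apply both. With $d=(\cos\phi,\sin\phi)$, the starting point becomes

$$w_1=d,\qquad w_2=\alpha(\tan\phi)\,d+\tilde\alpha(\tan\phi)\,f,$$

and we must show convergence to $(e_2,e_1)$.

Let $(R_i,\phi_i,z_i)$ be cylindrical coordinates of $w_i$ about the axis $f$. Put

$$R=\tfrac{R_1+R_2}2,\quad\Delta=\phi_1-\phi_2,\quad a=\tfrac{\phi_1+\phi_2}2-\tfrac\pi4,\quad b=R_2-R_1,\quad\zeta=(a,b,z_1,z_2).$$

Initially $\Delta=0$, $a=\eta$, $b=2\alpha'(1)\eta+o(\eta)$, $z_1=0$ and $z_2=2\tilde\alpha'(1)\eta+o(\eta)$. Let $H(\varphi)=\kappa_2(\cos\varphi)+\kappa_2(\sin\varphi)$. On $[0,\pi/2]$,

$$H'(\varphi)=\varphi\cos\varphi-(\tfrac\pi2-\varphi)\sin\varphi,\qquad H_2:=H''(\tfrac\pi4)=\sqrt2\,(1-\tfrac\pi4)\in(0.30,0.31).$$

*Step 1: the symmetric plane.* The set $\zeta=0$ is invariant by symmetry. On it $\phi_1=\pi/4+\Delta/2$, and for $0\le\Delta\le\pi/2$,

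$$\dot\phi_1=H'(\phi_1)/R+(\tfrac\pi2-\Delta)\sin\Delta,\qquad\dot R=H(\phi_1)-\big(\tfrac\pi2-1+\kappa_2(\cos\Delta)\big)R.$$

We have $H'>0$ on $(\pi/4,\pi/2)$, because $\varphi/\sin\varphi$ is increasing. Also $R$ stays bounded above and away from zero. So every solution with $0<\Delta<\pi/2$ converges to $(e_2,e_1)$. This point is asymptotically stable for all of (10), since the computation (11) holds unchanged with the extra input coordinate $f$.

For $\Delta=0$, which is the case $\eta=0$, the radius tends instead to

$$R_*=\frac{\sqrt2(1+\pi/4)-2}{\pi-2}\in(0.45,0.46).$$

*Step 2: expansion near $\Delta=0$, $\zeta=0$.* Use $G(w_i,w_j)=\frac\pi2w_j-|w_j|\hat w_i+O(\angle(w_i,w_j)^2)$. The linearization in $\zeta$ is

$$\dot a=\frac{H_2}Ra,\qquad\dot b=0,\qquad\dot z_i=\Big(2-\frac{2-\sqrt2}R\Big)z_i-\frac\pi2(z_1+z_2).$$

Call its symmetric matrix $J(R)$. All eigenvalues of $J(R_*)$ are below $3/4$. Since $\zeta=0$ is invariant and the field has Lipschitz derivative,

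$$\dot\zeta=\big(J(R)+O(|\Delta|+|\zeta|)\big)\zeta.\tag{19}$$

Let $U(w)$ be the angular velocity about $f$ produced by the two teacher nodes. Near the bisector it is smooth, odd in $\varphi-\pi/4$, even in $z$, and equal to $H'(\varphi)/|w|$ at $z=0$. The exact equation for $\Delta$ is

$$\dot\Delta=U(w_1)-U(w_2)+\arcsin(\hat w_1\cdot\hat w_2)\Big(\frac{R_1}{R_2}+\frac{R_2}{R_1}\Big)\sin\Delta.$$

Expanding it gives

$$\dot\Delta=\Big(\pi+\frac{H_2}R+O(|\Delta|+|\zeta|)\Big)\Delta+\frac{H_2}{R^2}\,ab+O(|\zeta|^3).\tag{20}$$

*Step 3: the sign of the splitting.* Let $\eta\to0$ on a bounded time interval. By (19), $\zeta/\eta$ converges to a solution $\zeta^\circ$ of the linearization, with $|\zeta^\circ(t)|\le Ce^t$. Its components $a^\circ$ and $b^\circ$ are positive, the latter by Lemma 2.4(b). By (20), $\Delta/\eta^2$ converges to a function with $\Delta^\circ(t)\ge ce^{\pi t}$ for $t\ge1$.

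Fix a small $\varepsilon_1>0$. We can then choose $T$ such that, for all small $\eta$, the radius $R(T)$ is close to $R_*$, $\Delta(T)>0$, and $|\zeta(T)|^2<\varepsilon_1\Delta(T)$.

Fix also a small $\Delta_1>0$. While $|\zeta|^2\le\varepsilon_1\Delta$ and $\Delta\le\Delta_1$, the radius stays near $R_*$, and (19)–(20) give

$$3\Delta\le\dot\Delta\le5\Delta,\qquad\frac d{dt}|\zeta|^2\le2|\zeta|^2.$$

Thus $|\zeta|^2/\Delta$ decays at least like $e^{-(t-T)}$, and $\Delta$ reaches $\Delta_1$. Since $\Delta(T)=O(\eta^2)$, the time this takes diverges as $\eta\to0$. So $\zeta\to0$ at the moment when $\Delta=\Delta_1$. By Step 1, for small $\eta$ the solution is then in the open basin of $(e_2,e_1)$. ∎

**Proof of Theorem 4.1.** *(1)* By Lemma 2.4 with $k=0$, the orbit $\Gamma_\Pi$ for $V=I$ enters $\mathcal T(I)$ when $K$ is large. If no $c$ worked, there would be a sequence of flows not converging to their teachers, with

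$$\delta_\ell\to0,\qquad\|N_\ell\|=o(\delta_\ell),\qquad\|V_\ell-I\|\log(1/\delta_\ell)\to0.$$

Since $S$ is smooth in $V$, we have $T_\ell\|S_\ell-S\|\to0$, and the limit (9) is $\Pi$. Lemmas 2.3 and 2.1 give a contradiction.

*(2)* Fix $\eta$ as in Lemma 4.3, and put $A_n=\Pi\operatorname{diag}(A^{\rm sp},I_n)\Pi$. This matrix is admissible, positive semidefinite and bulk-symmetric. Its rows are $d_i+O(n^{-1/2})$ for $i\le2$ and $e_j+O(n^{-1/2})$ for $j>2$. By Lemmas 2.4 and 4.3, for large $K$ the orbit $\Gamma_{A_n}$ enters $\mathcal T(\Xi)$, where $\Xi$ has rows $-e_2,-e_1,e_3,\dots,e_K$.

Fix such a $K$. The trap is open and $\Gamma_A$ is continuous in $A$, so the same holds for $A=A_n+\varepsilon'\Pi$ with small $\varepsilon'>0$. This $A$ is positive definite on $\mathbf 1^\perp$. Take the teachers $V(\delta)$ from Lemma 4.2.

By Lemma 2.3, every sequence of flows for these teachers with $\delta_\ell\to0$, $y_\ell\in[0,1]$ and $\|N_\ell\|=o(\delta_\ell)$ eventually enters $\mathcal T(\Xi)$. Hence there is $c>0$ such that all flows with $\delta\le c$ and $\|N\|\le c\delta$ enter it. By Lemma 2.1 each converges to a spurious minimum within $7\varepsilon_0$ of $\Xi$. ∎
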